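# A Sharp Sample-Size Threshold for Beating Normalization, Projection and the MLE at Once in Large-Domain Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Response (RR) lets a server learn the distribution of a categorical attribute under local differential privacy. Its unbiased estimate often has negative entries, and three repairs are in common use: normalization, projection and the Maximum Likelihood Estimate (MLE). Their ranking changes with the unknown distribution, which suggests an unavoidable trade-off. This paper finds the sample size at which the trade-off disappears.

Fix the privacy level $\epsilon$ and $\eta\in(0,1)$. Let the domain size $K$ be large, let the $N$ users be i.i.d., and put $N^*=2(K+e^\epsilon-2)(\ln K)^3/(e^\epsilon-1)^2$. For every $N\ge(1+\eta)N^*$, one explicit $O(K\log K)$ estimator has strictly smaller mean squared error than all three repairs at every distribution. For $CK\ln K\le N\le(1-\eta)N^*$, with $C$ a constant, no estimator even matches all three at every distribution.

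## 1 Introduction

Local differential privacy (LDP) protects users by randomizing their data before it is collected. Randomized Response [War65, KBR16] is the basic LDP mechanism for categorical data, and the basic task is to recover the distribution of the original values.

Linear inversion (`Inv`) does this without bias, but its output need not be a distribution. One can clip and rescale it (`InvN`), project it onto the simplex (`InvP`), or maximize the likelihood (`MLE*`).

Pinzón et al. [PEM+26] compare these estimators in mean squared error (MSE). In their experiments, `InvN` wins on flat distributions, `InvP` wins on concentrated ones, and `MLE*` lies between them. They recommend `MLE*` as a compromise for an analyst who does not know the shape of the distribution.

| Method | Complexity | Valid | MSE for fixed $\epsilon$, large $K$, $N\ge(1+\eta)N^*$ |
|---|---|---|---|
| `Inv` | $O(K)$ | No | Never smaller than that of `InvP` |
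| `InvN` | $O(K)$ | Yes | Always larger than that of `Dom` |
| `InvP` | $O(K\log K)$ | Yes | Always larger than that of `Dom` |
| `MLE*` | $O(K\log K)$ | Yes | Always larger than that of `Dom` |
| Proposed `Dom` | $O(K\log K)$ | Yes | Smallest of the five at every distribution |

*Table 1: Estimators for RR.*

Our objective is to decide whether a compromise is needed at all. We ask for a single estimator that is at least as accurate as the best of the three at every distribution, with no additive remainder and no constant factor. The answer depends on the number of users, and it changes at a sharp threshold.

The contributions of this paper, all for fixed $\epsilon$ and large $K$, are:

1. We construct an estimator, `Dom`, that strictly beats the other four at every distribution for all $N\ge(1+\eta)N^*$.
2. We prove that this is impossible for $CK\ln K\le N\le(1-\eta)N^*$. In that range, any estimator that always matches `InvP`, or always matches `MLE*`, loses to `InvN` by a power of $K$ at the uniform distribution.
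3. We find this power when $N$ is a fixed fraction of $N^*$. We also prove the analogous threshold for `InvN` and `InvP` under unary encoding and ideal local hashing, for $\ln K\ll N\le K^{1.99}$.

## 2 Preliminaries

### 2.1 Problem formulation

The values of $N$ users are drawn independently from an unknown $\theta$ in the simplex $\Delta\subset\mathbb R^K$. Each user sends one randomized report. An estimator $\hat\theta$ is any function of the reports, possibly randomized. It is *valid* if it takes values in $\Delta$. Its error is $\mathrm{MSE}_\theta(\hat\theta)=E\|\hat\theta-\theta\|^2$. The uniform distribution is denoted by $\theta^0$.

### 2.2 The RR mechanism and unary encoding

RR reports the true value with probability $p=e^\epsilon q$ and each other value with probability $q=1/(K+e^\epsilon-1)$.

Unary encoding reports a set of categories. The set contains the true value with probability $p$ and each other value with probability $q$, independently. Here $0<q<p<1$ are fixed and $e^\epsilon=p(1-q)/(q(1-p))$. Local hashing with a fully random hash function is equivalent to a special case [WBLJ17].

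For both mechanisms, the number $Y_i$ of reports containing $i$ is $\mathrm{Binomial}(N,q+(p-q)\theta_i)$. We measure everything in units of the noise:

$$s=\sqrt{Nq(1-q)},\qquad X_i=\frac{Y_i-Nq}{s},\qquad M=\frac{N(p-q)}{s},\qquad \ell=\sqrt{2\ln K}.$$

Thus $EX=M\theta$. We also set

$$N^*=\frac{2q(1-q)}{(p-q)^2}(\ln K)^3,\qquad \alpha=\sqrt{N/N^*}=\frac{2M}{\ell^3},\qquad D=\frac M\ell=\alpha\ln K .$$

For RR, this is the $N^*$ of the abstract.

### 2.3 Estimators based on expectation

Write $x_+=\max(x,0)$ and $x^-=(-x)_+$, entrywise. The estimators `Inv`, `InvN` and `InvP` are $X/M$, $A/M$ and $P/M$, where

$$A=aX_+,\qquad P=(X-\hat t\,)_+ .$$

The scalars $a$ and $\hat t$ make each vector sum to $M$. If $X_+=0$, which cannot happen under RR, any convention for `InvN` may be used.

## 3 Estimators Based on Likelihood, and Earlier Improvements

The Iterative Bayesian Update [AA01] converges to the MLE. For RR, the MLE has the closed form $(bY_i/N-q)_+/(p-q)$, where $b\le1$ is a normalizing constant [KBR16, PEM+26]. In our units, `MLE*` is $B/M$ with

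$$B=b\,(X-\hat u)_+,\qquad 1/b=1+(1-q)\hat u/s,\qquad 0\le \hat u\le\hat t. \tag{1}$$

The last inequality holds because $(X-\hat u)_+$ sums to $M/b\ge M$.

Wang et al. [WLL+20] compare ten post-processing methods, including the removal of small estimates. They find that the winner depends on the task.

Estimators that touch the boundary of a restricted parameter space can typically be improved [Moo81, CvE91]. Shao and Strawderman [SS96] improve the MLE of a positive normal mean, and our corrections near a clipping point are in their spirit. Such results improve one estimator at a time.

Aggregation [LB06] and competitive distribution estimation [OS15, HNSW25] compete with many estimators at once in non-private models, but only up to an additive remainder. The question here is whether the remainder can be zero. Our lower bound uses a change of measure of the type introduced by Brown and Low [BL96].

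## 4 Formula for the Estimator

We first explain informally where the threshold comes from. Suppose that $M\theta$ is flat except for one spike of height $z$, with $\ell<z\ll M\asymp\ell^3$.

`InvN` essentially misses the spike and pays $z^2$. `InvP` pays about $\ell^2$ for shrinking the spike. It also spreads the remaining mass over pure-noise categories, in pieces of size about $1/\ell$, which costs $2M/\ell$. So `InvP` wins when $z^2>\ell^2+2M/\ell$.

At $\theta^0$, however, `InvN` has MSE $O(1/K)$. Matching it allows a false alarm probability of only about $K^{-2}$ per category, so spikes with $z^2<2\ell^2$ must be ignored. The two demands are compatible when $2M/\ell>\ell^2$, that is, when $N>N^*$.

We now define the estimator. Let $w=\ell^{-3/4}$ and $\omega=\ell^{-2}$. Set

$$T_i=P_i\mathbf 1\{P_i>w\},\qquad \Lambda=\sum_i\Big(\hat t\,T_i+\frac{T_i^2}2\Big),\qquad \tilde A_i=A_i-\frac M{2K}\mathbf 1\{\tfrac12<X_i\le2\}.$$

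The vector $T$ deletes the small entries of $P$. The statistic $\Lambda$ measures the evidence that the other entries are real.

For very large samples we use the correction $H_u=H^0_u+\omega^2H^1_u$, where

$$H^0_u(x)=2\cdot\mathbf 1\{u-\omega<x\le u\}-\mathbf 1\{u<x\le u+\omega\},\qquad H^1_u(x)=\frac{\mathbf 1\{x>u\}}{\ell+x}.$$

It gives the candidates

$$A^\circ=A+a\omega^2H_0(X),\qquad P^\circ=P+\omega^2H_{\hat t}(X).$$

We choose between them with risk estimates of Stein's type [Ste81]:

$$R_A=\|A-X\|^2+2a\,\#\{i:X_i>0\},\qquad R_P=\|P-X\|^2+2\,\#\{i:X_i>\hat t\}.$$

**Algorithm 1** (`Dom`, with parameter $\zeta\in(0,1/4)$).

1. If $M\le K^{0.999}$:
   - (i) if $\Lambda\le(1-\zeta)D$, set $U=\tilde A$;
   - (ii) else if $\Lambda\le D\ln\ell$, set $U=\kappa T$ with $\kappa=1-(1-2\zeta)D/\Lambda$;
   - (iii) else set $U=T$.
2. If $M>K^{0.999}$ (RR only):
   - (iv) if $M\le K^{1.01}$, $\|A-P\|\le K^{0.55}$ and $R_A<R_P$, set $U=A^\circ$;
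   - (v) else if $\hat t\ge\ell/20$, set $U=T$;
   - (vi) else set $U=P^\circ$.
3. Return the Euclidean projection of $U/M$ onto $\Delta$.

**Theorem 1.** *Consider RR with fixed $\epsilon>0$, and fix $\eta\in(0,1)$. There are constants $C$ and $K_0$ such that the following holds for all $K\ge K_0$.*

*(a) If $N\ge(1+\eta)N^*$ and $\zeta=\eta/20$, then for every $\theta\in\Delta$,*
$$\mathrm{MSE}_\theta(\mathtt{Dom})<\min\{\mathrm{MSE}_\theta(\mathtt{Inv}),\ \mathrm{MSE}_\theta(\mathtt{InvN}),\ \mathrm{MSE}_\theta(\mathtt{InvP}),\ \mathrm{MSE}_\theta(\mathtt{MLE^*})\}.$$

*(b) If $CK\ln K\le N\le(1-\eta)N^*$, then no estimator has MSE at most that of both `InvN` and `InvP` at every $\theta$. The same holds for the pair `InvN` and `MLE*`.*

*Proof sketch.* The full proof is in the Supplementary Material.

Deleting the small entries of $P$ gains an amount that pays for the caution in branches (i) and (ii). An exponential inequality shows that leaving branch (i) is harmful with probability at most $K^{-(1-4\zeta)\alpha}$. Above the threshold, this is covered by the gain of order $1/K$ that $\tilde A/M$ has over `InvN`. For very large samples, the correction $H$ has a positive expected gain, which covers any advantage of the other two estimators.

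Part (b) makes the spike argument rigorous. $\square$

The next theorem quantifies both sides of the threshold.

**Theorem 2.** *Consider RR with fixed $\epsilon$, or unary encoding with fixed $p,q$. Let $\mathtt E$ denote `InvP` or, for RR only, `MLE*`.*

*(a) Fix $\zeta\in(0,1/4)$ and $\alpha_0>0$. There is $c>0$ such that, for large $K$, whenever $\alpha\ge\alpha_0$ and $M\le K^{0.999}$, every $\theta$ satisfies*
$$\mathrm{MSE}_\theta(\mathtt{Dom})\le\Big(1-\frac c{\ln K}\Big)\mathrm{MSE}_\theta(\mathtt E),$$
$$\mathrm{MSE}_\theta(\mathtt{Dom})\le \mathrm{MSE}_\theta(\mathtt{InvN})-\frac1{10K}+K^{-(1-4\zeta)\alpha}.$$

*(b) Let $K\to\infty$ with $M/\ell\to\infty$ and $\alpha$ bounded. Any estimator whose MSE is at most that of $\mathtt E$ at every $\theta$ has MSE at least $K^{-\alpha-o(1)}$ at $\theta^0$. In contrast, $\mathrm{MSE}_{\theta^0}(\mathtt{InvN})=O(1/K)$.*

*Proof.* See Sections B and D of the Supplementary Material. $\square$

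## 5 Theoretical Comparison

### 5.1 Validity and complexity

`Dom` is valid because of its last step. Given the counts, it needs two simplex projections and a constant number of linear passes. Its cost is therefore $O(K\log K)$, like that of `MLE*`.

### 5.2 MSE

Suppose that $N=\alpha^2N^*$ with fixed $\alpha\in(0,1)$. Letting $\zeta\to0$ in Theorem 2 gives the exact exponent of the trade-off. Among estimators that are never worse than `InvP`, the best possible MSE at the uniform distribution is

$$K^{-\sqrt{N/N^*}+o(1)}.$$

This reaches the level $1/K$ of `InvN` at $N=N^*$.

## 6 Conclusion

For fixed $\epsilon$ and large $K$, the conflict between normalization and projection is unavoidable when $CK\ln K\le N\le(1-\eta)N^*$. When $N\ge(1+\eta)N^*$, one fast estimator beats both of them, and the MLE, at every distribution.

These results are asymptotic. The proofs need a very large $K_0$, the margin of improvement can be small, and we make no empirical claim about `Dom`. Natural next cases are $\epsilon$ growing with $K$, small domains, and losses other than MSE.

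---

# Supplementary Material

## A Notation and tools

We work along an arbitrary sequence $(K,N,\theta)$ with $K\to\infty$ and $M/\ell\to\infty$. Since the sequence is arbitrary, the conclusions hold uniformly for large $K$. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. Note that $M\asymp s$.

Put
$$\nu=M\theta,\qquad Z=X-\nu,\qquad L(x)=\|x-\nu\|^2,\qquad F(u)=\sum_i(X_i-u)_+ .$$
The MSE of $x/M$ is $EL(x)/M^2$. Projection onto the simplex never increases the loss. Hence it suffices to bound $L(U)$, and also $L(P)\le L(X)=\|Z\|^2$.

We have $F(\hat t)=M$. Define the deterministic threshold $t$ by $EF(t)=M$.

**Negative association.** The $X_i$ are negatively associated [JP83, DR98]. Indeed, a random one-hot vector has this property. It is preserved by independent unions and by increasing functions of disjoint sets of variables.

Consequently, for nondecreasing $\varphi_i$, the variance and the moment generating function of $\sum\varphi_i(X_i)$ are at most their values under independence. In particular, the Chernoff and Hoeffding bounds apply.

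**Tails.** Bernstein's inequality gives
$$\Pr(|Z_i|>z)\le2\exp\!\big(-cz^2/(1+z/s)\big). \tag{2}$$
Call an event *overwhelming* if it fails with probability $O(K^{-50})$. Fix $C_1\ge2$ such that $\Omega_0=\{\max_i|Z_i|\le C_1\ell\}$ is overwhelming.

The scaled loss of `Dom` is at most $2M^2$. When $M>K^{1.01}$ it is also at most $2\|Z\|^2+2K$, because then $|U_i-P_i|\le1$. By Cauchy–Schwarz, restricting to an overwhelming event changes the expected loss of `Dom`, or of $P$, by $O(K^{-20})$.

**Local behavior.** The $X_i$ lie on a lattice of step $1/s$. Let $f_i(x)=s\Pr(X_i=x)$. This function is log-concave. Its maximum is of order 1 and is attained within $O(1/s)$ of $\nu_i$. The ratio of consecutive binomial probabilities gives, for $\nu_i,|x|=O(\ell)$,
$$s\ln\frac{f_i(x+1/s)}{f_i(x)}=\nu_i-x+O(\ell^2/s). \tag{3}$$
Hence, for $\nu_i\le1$ and $0\le x=O(\ell)$,
$$f_i(x),\quad \Pr(X_i>x),\quad E(X_i-x)_+\quad\text{are all }\ e^{-x^2/2+o(\ell^2)}. \tag{4}$$
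By stochastic monotonicity, the last two lower bounds hold for every $\nu_i$.

The central limit theorem similarly gives $\Pr(X_i>1)\ge0.15$. So, overwhelmingly,
$$\#\{i:X_i>1\}\ge K/10. \tag{5}$$

**The error of the projection.** For every $u$,
$$(X_i-u)_+-\nu_i=(Z_i-u)_+-\min\{\nu_i,(u-Z_i)_+\}. \tag{6}$$
At $u=\hat t$ these are the entries of $e:=P-\nu$, which sum to zero. It follows that $\hat t\le\max_iZ_i$, so $\hat t\le C_1\ell$ on $\Omega_0$.

The first lemma limits how much $A$ or $B$ can gain over $P$.

**Lemma 1.** *If $x=\beta(X-u)_+$ sums to $M$ and $\beta\le1$, then $L(P)-L(x)\le2(1-\beta)\langle P,e\rangle$.*

*Proof.* Let $Q=(X-u)_+$. Since $F(u)\ge M$, we have $d:=\hat t-u\ge0$. Where $P_i>0$, we have $Q_i-P_i=d$. Elsewhere, $Q_i-P_i\le d$ and $e_i\le0$. Thus $\langle Q-P,e\rangle\ge d\sum e_i=0$.

The claim follows from $x-P=\beta(Q-P)-(1-\beta)P$ and $L(x)-L(P)\ge2\langle x-P,e\rangle$. $\square$

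## B Proof of the upper bound for $M\le K^{0.999}$

The next two lemmas hold for any size of $M$ and assume only that $t\ge c\ell$. Put
$$W=\sum_i\min(\nu_i,t),\qquad g=W/t,\qquad h=\ell^{-3/2}.$$
Call $i$ *null* if $\nu_i\le\ell^{-2}$. At most $\ell^2W$ indices are not null, and at most $2g$ have $\nu_i>t/2$.

**Lemma 2** (Location of the threshold). *Suppose $t\ge c\ell$.*

*(a) We have $t\le(1+o(1))\ell$, $\ 1\le g\le M/t$, and $W\le Ke^{-t^2/2+o(\ell^2)}$.*

*(b) For each fixed integer $k\ge0$, uniformly in $|u-t|\le2h$,*
$$\sum_{i\ \mathrm{null}}E[(X_i-u)^k;\,X_i>u]=(k!+o(1))\,t^{2-k}g.$$
*The values $X_i>u+w/2$ contribute a vanishing fraction of this sum.*

*(c) The event $G=\{|\hat t-t|\le h\}$ fails with probability at most $C/(\ell g)$.*

*(d) The event $\Omega=\Omega_0\cap\{\hat t\ge0.95t\}\cap\{\text{(5) holds}\}$ is overwhelming. On it, $\|e\|_1\le CW$ and $L(P)\le C\ell^2g$.*

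*Proof.* (a) The quantity $\min\{\nu_i,(t-Z_i)_+\}$ differs from $\min(\nu_i,t)$ by at most $\min(\nu_i,t)|Z_i|/t$. Taking expectations in (6) therefore gives
$$\sum_iE(Z_i-t)_+=(1+o(1))W. \tag{7}$$
By (2), each non-null index contributes at most $Ce^{-c\ell^2}$. So (7) also holds for the sum over null indices. Comparing this with (4), and using $W\ge\min(M,t)\ge1$, gives the bounds on $t$ and $W$. In particular $t<M$, so $t\le W\le M$.

(b) Let $i$ be null. By (3), consecutive values of $f_i$ on $[t-1,t+1]$ have ratio $\exp(-(1+o(1))t/s)$. By log-concavity, later ratios are no larger.

Now $t/s\to0$ and $th\to0$. Summing these geometric tails shows that the $i$-th term equals $(k!+o(1))t^{-k}\Pr(X_i>t)$. The part beyond $u+w/2$ is negligible because $tw\to\infty$.

Taking $k=1$ and $u=t+\nu_i$, and using (7), gives $\sum_{\rm null}\Pr(X_i>t)=(1+o(1))t^2g$. This proves (b).

(c) On $[t-h,t+h]$, the slope of $EF$ is at most $-c\ell^2g$, by (b) with $k=0$. Also $\operatorname{Var}F(t\pm h)\le Cg$, by negative association and the following three bounds:

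- The null indices contribute $O(g)$, by (b).
- Each index with $\nu_i>t/2$ contributes $O(1)$.
- Each remaining index contributes $O(e^{-c\ell^2})$.

Chebyshev's inequality gives the bound $Cg/(h\ell^2g)^2=C/(\ell g)$.

(d) On $\Omega_0$, identity (6) gives
$$\tfrac12\|e\|_1=\sum_i(Z_i-\hat t)_+\le\sum_i\min(\nu_i,2C_1\ell)\le CW .$$
By (a), all but $o(K)$ indices are null. By (a) and (4), the expected number of indices with $Z_i>0.95t+1$ is at least $K^cW$. Chernoff's bound then makes $\sum(Z_i-0.95t)_+>CW$ overwhelming, which forces $\hat t\ge0.95t$.

Finally, $|e_i|\le2C_1\ell$ on $\Omega$, so $L(P)\le C\ell W$. $\square$

We now compute the gain from deleting the small entries. Let $I=\{i:0<P_i\le w\}$.

**Lemma 3** (Gain from deletion). *Suppose $t\ge c\ell$. Then:*

*(a) $E[L(P)-L(T);\Omega]\ge(2-o(1))g$.*

*(b) $E[\sum_{i\in I}P_i;\Omega]\le(1+o(1))W$.*

*(c) $E[\sum_i(Z_i-\hat t)_+^2;\Omega]\le(2+o(1))g+C\ell$.*

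*(d) For RR with $M\ge c\ell^3$, $E[L(P)-L(B);\Omega]\le o(g)$.*

*Proof.* On $\Omega$, every $i\in I$ has $\nu_i\le3C_1\ell$. The sum of all such $\nu_i$ is at most $CW$.

(a) We have $L(P)-L(T)=\sum_{I}(P_i^2-2\nu_iP_i)$. On $\Omega\cap G$ this is at least $S_1-S_2$, where
$$S_1=\sum_{\rm null}(X_i-t-h)_+^2\,\mathbf 1\{X_i\le t+w-h\},\qquad S_2=2w\!\!\sum_{\nu_i\le3C_1\ell}\!\!\nu_i\,\mathbf 1\{|X_i-t|\le2w\}.$$
Lemma 2(b) gives $ES_1=(2+o(1))g$. Comparison with the monotone sum $\sum_{\rm null}(X_i-t)_+^2$ gives $ES_1^2\le Cg^2$. By Cauchy–Schwarz, $E[S_1;\Omega\cap G]=(2+o(1))g$.

Since $f_i\le C$, we have $ES_2\le Cw^2W=o(g)$. On $\Omega\setminus G$ the difference of losses is at least $-CwW$. By Lemma 2(c), this contributes at least $-Cw$.

(b) On $G$, the sum is at most
$$\sum_{\rm null}(X_i-t+h)_++w\,\#\{i\text{ not null}:X_i>t-h\},$$
whose mean is $(1+o(1))W+O(wg)$. On $\Omega\setminus G$, the sum is at most $\sum_I(|e_i|+\nu_i)\le CW$, and this event has probability $o(1)$.

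(c) On $G$, replace $\hat t$ by $t-h$ and use Lemma 2(b) and (2). On $\Omega\setminus G$, the sum is at most $L(P)\le C\ell^2g$, which contributes $C\ell$.

(d) By (1), $1-b\le C\ell/M$ on $\Omega$. Moreover,
$$\langle P,e\rangle\le\sum_iP_i(Z_i-\hat t)_+=\sum_i(Z_i-\hat t)_+^2+\sum_i\nu_i(Z_i-\hat t)_+ .$$
Lemma 1, part (c) and (2) give the bound $(C\ell/M)(g+\ell+Me^{-c\ell^2})=o(g)$. $\square$

**Proof of Theorem 2(a).** Here $c\ell^3\le M\le K^{0.999}$. By (4), $EF(\ell/40)\ge K^{1-1/1600-o(1)}>M$. So $t\ge\ell/40$, and both lemmas apply.

Put $\rho_i=\hat tT_i+T_i^2/2$, so that $\Lambda=\sum\rho_i$. On $\Omega$ we have:

- $a\le10M/K$ and $(X_i)_+\le C\ell+T_i$;
- if $T_i>0$, then $\nu_i\le CX_i$ and $X_iT_i\le2\rho_i$.

Therefore $\langle A,\nu\rangle+\|A\|^2\le Ca(\ell M+\Lambda)$. Since also $|\tilde A_i-A_i|\le M/K$,
$$\big|L(\tilde A)-\|\nu\|^2\big|\le K^{-c}(D+\Lambda)\qquad\text{on }\Omega. \tag{8}$$

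*Step 1: comparison with $P$ and $B$.* Let $\mathcal B=\Omega\cap\{\Lambda\le D\ln\ell\}$. On $\Omega\setminus\mathcal B$ we have $U=T$.

On $\mathcal B$ we have $\sum T_i\le\Lambda/\hat t=o(M)$, so $\sum_IP_i\ge(1-o(1))M$. Lemmas 3(b) and 2(a) then give
$$D\Pr(\mathcal B)\le(1+o(1))W/\ell\le(1+o(1))g. \tag{9}$$

Since $\nu_i=\hat t+T_i-Z_i$ whenever $T_i>0$,
$$\Gamma:=\|\nu\|^2-L(T)=2\Lambda-2\langle Z,T\rangle .$$
In branch (i), (8) gives $L(U)-L(T)=\Gamma+o(D)$. In branch (ii), $L(U)-L(T)=(1-\kappa)(\Gamma-\kappa\|T\|^2)$. In both branches,
$$L(U)-L(T)\le(2-2\zeta+o(1))D+2\langle Z^-,T\rangle .$$

If $T_i>0$ and $Z_i<0$, then $\nu_i>t/2$. Hence
$$\langle Z^-,T\rangle\le\sqrt\ell\sum_iT_i+\|T\|\,\Xi,\qquad \Xi^2=\sum_{\nu_i>t/2}Z_i^2\,\mathbf 1\{Z_i<-\sqrt\ell\}.$$
On $\mathcal B$, the first term is $o(D)$ and $\|T\|^2\le2D\ln\ell$. By (2), $E\Xi^2\le Cge^{-c\ell}$. Cauchy–Schwarz and (9) now yield
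$$E[L(U)-L(T);\Omega]\le(2-2\zeta+o(1))g .$$

Let $\mathcal R$ be the smaller of $E[L(P);\Omega]$ and, for RR, $E[L(B);\Omega]$. By Lemma 3(a,d), the expected scaled loss of `Dom` is at most $\mathcal R-\zeta g$. Since $\mathcal R\le C\ell^2g$, the first inequality of the theorem follows.

*Step 2: a confidence bound.* Let $\xi=\ell^{-1/8}$, and let $\bar x$ be the first lattice point above $5C_1\ell$. We claim that on $\Omega$, outside an event of probability $e^{-(1-3\zeta-o(1))D}$,
$$\sum_{X_i\le\bar x}\nu_iT_i\ \ge\ (1-2\xi)\sum_{X_i\le\bar x}\rho_i-(1-3\zeta)D. \tag{10}$$

Fix a lattice point $\tau\in[0.9t,C_1\ell]$. Define
$$\psi_i(x)=(1-\xi)\frac{x^2-\tau^2}2-\nu_i(x-\tau),\qquad V_i=\psi_i(\min(X_i,\bar x))_+\,\mathbf 1\{X_i>\tau+w\}.$$
The function $\psi_i$ is convex and vanishes at $\tau$, so $V_i$ is nondecreasing in $X_i$. Also, $V_i$ is identically zero unless $\nu_i\le(\bar x+\tau)/2$.

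For such $i$, formula (3) and $s\ge c\ell^3$ give three bounds:

- $f_i(x)e^{\psi_i(x)}\le Cf_i(\tau)e^{-\xi\tau w}$ for $\tau+w<x\le\bar x$;
- $\Pr(X_i\ge\bar x)\le Cf_i(\bar x)$;
- $f_i(\tau)\le C\ell\Pr(X_i>\tau+1/\ell)$.

The first two give $Ee^{V_i}\le1+C\ell f_i(\tau)e^{-\xi\tau w}$. Put $\Pi=\sum_i\Pr(X_i>\tau+1/\ell)$. Negative association yields
$$E\exp\Big(\sum_iV_i\Big)\le\exp\big(C\ell^2e^{-c\ell^{1/8}}\,\Pi\big).$$

There are two possibilities.

- If $\Pi\le8\ell M$, this bound is $e^{o(D)}$. By Markov's inequality, $\sum V_i\le(1-3\zeta)D$ except with probability $e^{-(1-3\zeta-o(1))D}$.
- If $\Pi>8\ell M$, then with probability at least $1-e^{-\ell M}$ more than $4\ell M$ coordinates exceed $\tau+1/\ell$. In that case $F(\tau+1/s)>M$, so $\hat t>\tau+1/s$.

Take a union bound over the $O(s\ell)=e^{o(D)}$ values of $\tau$. Then choose $\tau$ with $\tau\le\hat t<\tau+1/s$. The second possibility is excluded for this $\tau$, so $\sum V_i\le(1-3\zeta)D$.

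If $T_i>0$ and $X_i\le\bar x$, then $\rho_i\le(X_i^2-\tau^2)/2$ and $X_i-\tau\le(1+\xi)T_i$. Hence $V_i\ge(1-\xi)\rho_i-(1+\xi)\nu_iT_i$. Summing proves (10).

*Step 3: comparison with $\tilde A$.* Work on $\Omega$ and assume (10). If $X_i>\bar x$, then $T_i\ge4Z_i$, so $\nu_iT_i\ge\rho_i+T_i^2/4$. Therefore
$$2\langle\nu,T\rangle\ge(2-4\xi)\Lambda-2(1-3\zeta)D+\tfrac12\sum_{X_i>\bar x}T_i^2 .$$

In branch (ii), $\kappa\ge\zeta$ and $\kappa\|T\|^2\le2\Lambda-2(1-2\zeta)D$. Thus
$$\|\nu\|^2-L(U)=\kappa\big(2\langle\nu,T\rangle-\kappa\|T\|^2\big)\ge\kappa(2\zeta D-4\xi\Lambda)\ge\zeta^2D .$$

In branch (iii), $D=o(\Lambda)$, and $\rho_i\le C\hat tT_i$ whenever $X_i\le\bar x$. Thus
$$\|\nu\|^2-L(U)\ge2\hat t\sum_iT_i+\tfrac12\sum_{X_i>\bar x}T_i^2-4\xi\Lambda-2D\ge c\Lambda .$$

By (8), $L(U)\le L(\tilde A)$ in all three branches. A valid estimate has squared error at most 2, so
$$\mathrm{MSE}_\theta(\mathtt{Dom})\le\mathrm{MSE}_\theta(\tilde A/M)+K^{-(1-4\zeta)\alpha}+O(K^{-50}).$$

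*Step 4: $\tilde A$ beats $A$.* Let $\chi_i=\mathbf 1\{\frac12<X_i\le2\}$. Then
$$\frac{K}{M^2}\big(L(A)-L(\tilde A)\big)=\frac{\sum_iX_i\chi_i}{\sum_i(X_i)_+}-\langle\theta,\chi\rangle-\frac1{4K}\sum_i\chi_i .$$
We have $\sum\nu_i=o(K)$, and all but $o(K)$ indices are null. Both sums in the ratio have variance $O(K)$, as each is a difference of monotone sums. Let $\mathcal N$ be standard normal. The central limit theorem gives the following.

- The ratio lies in $[0,1]$ and tends in probability to $e^{-1/8}-e^{-2}>0.747$.
- $E\langle\theta,\chi\rangle\le\max_iE\chi_i\le\Pr(|\mathcal N|\le\frac34)+o(1)<0.547$. Indices with $\nu_i>\ell$ are covered by (2).
- The mean of the last term tends to $\frac14\Pr(\frac12<\mathcal N\le2)<0.072$.

So $\tilde A/M$ gains at least $0.12/K$ over `InvN`. This proves the second inequality. $\square$

## C Proof of the upper bound for $M>K^{0.999}$

This section concerns RR with $M>K^{0.999}$. Here $\sum X_i=M$, so $t,\hat t\ge0$. Also $a=M/(M+m)$, where $m=\sum X_i^-$. On $\Omega_0$ we have $m\le C_1\ell K$ and $\langle P,e\rangle\le C_1\ell M$. With Lemma 1 and (1), this gives
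$$a\ge cK^{-0.001}/\ell,\qquad L(P)-L(B)\le C\ell\,\hat t\le C\ell^2. \tag{11}$$

By (3), $f_i$ equals the $\mathcal N(\nu_i,1)$ density up to a factor $1+o(1)$ when $\nu_i,|x|=O(\ell)$. We need two further tools.

**Summation by parts.** For $Y\sim\mathrm{Binomial}(N,\mu)$,
$$E[(Y-N\mu)\varphi(Y)]=(1-\mu)E[Y(\varphi(Y)-\varphi(Y-1))].$$
In our units, this reads
$$E[Z_i\varphi(X_i)]=E\big[v_i\,s\,(\varphi(X_i)-\varphi(X_i-1/s))\big],\qquad v_i=\Big(1-\frac{q\nu_i}s\Big)\Big(1+\frac{(1-q)X_i}s\Big). \tag{12}$$
Here $v_i\ge0$ always, $v_i\ge1/2$ when $X_i\ge0$, and $E|v_i-1|\le C(1+\nu_i)/s$.

**Concentration.** Suppose that $E\varphi_i(X_i)^2\le\ell^C$, and that $\varphi_i$ has total variation at most $\ell^C$ on $[\nu_i-C_1\ell,\nu_i+C_1\ell]$. Then on $\Omega_0$, outside an event of probability $O(e^{-K^{0.01}})$,
$$\Big|\sum_i\big(\varphi_i(X_i)-E\varphi_i(X_i)\big)\Big|\le K^{0.51}. \tag{13}$$
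To see this, clip $X_i$ to that interval and write $\varphi_i$ as a difference of nondecreasing functions. Then apply Hoeffding's inequality to each part.

Put $\delta=K^{-1/3}$ and
$$n_i(u)=\Pr(u<X_i\le u+\omega),\qquad r_i(u)=E\,H^1_u(X_i)^2 .$$
Let $n(u)$ and $r(u)$ be their sums over $i$.

**Lemma 4** (Gain from the correction). *Suppose $t\le\ell/19$. Then $|\hat t-t|\le\delta$ overwhelmingly.*

*Moreover, for $u\in\{0,t\}$ there is a sum $\Phi_u=\sum\varphi_i(X_i)$, to which (13) applies, such that*
$$E\Phi_u\ge\tfrac12\omega^4\big(n(u)+r(u)\big)-O(K^{-20}).$$
*On $\Omega_0$, for every $u'\ge0$ with $|u'-u|\le\delta$, it satisfies*
$$2\omega^2\langle H_{u'}(X),\,\nu-(X-u')_+\rangle-\omega^4\|H_{u'}(X)\|^2\ge\Phi_u .$$

*Proof.* By (4), the slope of $EF$ on $[t-\delta,t+\delta]$ is at most $-K^{0.99}$. Applying (13) to $F(t\pm\delta)-M$ proves the first claim.

If $X_i>u'$, then $\nu_i-(X_i-u')\ge-Z_i$. So the $i$-th term of the left side is at least
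$$2\omega^2H^0_{u'}(X_i)\big(\nu_i-(X_i-u')_+\big)-2\omega^4Z_iH^1_{u'}(X_i)-2\omega^4H^0_{u'}(X_i)^2-2\omega^8H^1_{u'}(X_i)^2. \tag{14}$$

Suppose first that $\nu_i\le3C_1\ell$. On $\Omega_0$, replacing $u'$ by $u$ changes (14) by at most
$$\mathbf 1\{X_i\text{ is within }\delta\text{ of }u-\omega,\ u\text{ or }u+\omega\}+\delta\,\mathbf 1\{u<X_i\le u+\omega\}.$$
Let $\varphi_i$ be (14) at $u$, minus this error.

Since $\ell\omega\to0$, the function $f_i$ is constant on $[u-2\omega,u+2\omega]$ up to a factor $1+o(1)$. In particular $EH_u^0(X_i)\ge0$. The means of the terms of $\varphi_i$ are then bounded as follows:

- The first is at least $(1-o(1))\omega^3n_i$.
- The second is at least $\omega^4r_i-C\omega^3n_i/\ell$, by (12). The negative part comes from the jump of $H^1_u$ at $u$.
- The remaining terms together are at least $-C\omega^4n_i-2\omega^8r_i-C\delta n_i/\omega$.

Thus $E\varphi_i\ge\frac12\omega^4(n_i+r_i)$.

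Now suppose that $\nu_i>3C_1\ell$. On $\Omega_0$, only the two $H^1$ terms of (14) are nonzero, and they do not depend on $u'$. Let $\varphi_i$ consist of these two terms at $u$. The same bounds apply to them, because $f_i$ is increasing on $[u,u+\omega]$. Here $n_i=O(K^{-50})$. Summing over $i$ completes the proof. $\square$

Say that the algorithm *selects* $A$ in branch (iv), and selects $P$ otherwise.

**Lemma 5** (Selection). *If $M\le K^{1.01}$, then overwhelmingly the selected vector has loss at most $\min\{L(A),L(P)\}+K^{0.7}$.*

*Proof.* Work on $\Omega_0$, where $\|e\|\le\|Z\|\le C_1\ell\sqrt K$. If $\|A-P\|>K^{0.55}$, then $L(A)>L(P)$ and $P$ is selected.

Otherwise, define
$$J(u)=\sum_i\Big[Z_i\big((X_i-u)_+-\nu_i\big)-\mathbf 1\{X_i>u\}\Big].$$
Expanding the squares gives
$$L(A)-L(P)-(R_A-R_P)=2\big[aJ(0)-J(\hat t)-(1-a)\langle Z,\nu\rangle\big].$$

By (12), $|EJ(u)|\le C(K+M)/s\le CK^{0.001}$. Apply (13) to $J$ on a grid of mesh $\delta$ in $[0,C_1\ell]$, and to the number of $X_i$ in each cell. Within a cell, $J$ then varies by at most $C\ell K\delta$. Hence, overwhelmingly, $|J|\le K^{0.68}$ on the whole interval.

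Negative association gives $E\exp(\pm\langle Z,\nu\rangle/\|\nu\|)\le C$. So $|\langle Z,\nu\rangle|\le K^{0.1}\|\nu\|$ overwhelmingly. Finally, $A-P=-(1-a)\nu+a(X_+-\nu)-e$, which gives
$$(1-a)\|\nu\|\le\|A-P\|+2\|Z\|\le2K^{0.55}.$$
Thus $R_A-R_P$ is within $K^{0.7}$ of $L(A)-L(P)$. $\square$

**Theorem 3.** *For RR with fixed $\epsilon$, large $K$ and any $M>K^{0.999}$, `Dom` has strictly smaller MSE than `InvN`, `InvP` and `MLE*` at every $\theta$.*

*Proof.* We first show that $A$ is not competitive when $t>\ell/21$. By Lemma 2, $W\le K^{1-1/441+o(1)}$, and overwhelmingly $L(P)\le K^{0.9978}$. At most $K^{0.002}W=o(K)$ indices have $\nu_i>K^{-0.002}$. By (5) and (11), overwhelmingly
$$L(A)\ge ca^2K\ge K^{0.9979}.$$
So $A$ is worse than $P$. By Lemma 5, it is not selected.

The following five cases cover all possibilities.

*Case 1: $t>\ell/19$.* On $\Omega$ we have $\hat t\ge0.95t>\ell/20$. So $U=T$ overwhelmingly, and Lemma 3(a,d) gives the result.

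*Case 2: $\ell/21<t\le\ell/19$.* Overwhelmingly, $U$ is $T$ or $P^\circ$, and $G$ holds by Lemma 4. All but $o(K)$ indices are null, so (4) and Lemma 2(b) give $g,n(t)\ge K^{0.99}$.

Apply (13) to $\Phi_t$ and to the sum $S_1-S_2$ from Lemma 3. Overwhelmingly, both $T$ and $P^\circ$ have loss at most $L(P)-K^{0.9}$. By (11), this margin also covers $B$.

*Case 3: $t\le\ell/21$ and $M\le K^{1.01}$.* Overwhelmingly, $U$ is $A^\circ$ or $P^\circ$. At least $K/2$ indices have $\nu_i\le2K^{0.01}$, so (4) gives $r(0),r(t)\ge K^{0.97}$.

Lemma 4 gives $L(P)-L(P^\circ)\ge\Phi_t$ and
$$L(A)-L(A^\circ)\ge a^2\Phi_0+2a(1-a)\omega^2\langle H_0(X),\nu\rangle .$$
On $\Omega_0$, the inner product is at least $\sum_{\nu_i\le3C_1\ell}\nu_iH^0_0(X_i)$, which has nonnegative mean. By (11) and (13), both gains are overwhelmingly at least $K^{0.9}$. This exceeds the selection error of Lemma 5 plus the possible advantage of $B$.

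*Case 4: $t\le\ell/21$, $M>K^{1.01}$ and $\min_i\nu_i\le K$.* Overwhelmingly $U=P^\circ$. The smallest $\nu_i$ alone gives $r(t)\ge K^{-3}$. By Lemma 4, the expected gain over $P$ is at least $c\omega^4(n(t)+K^{-3})$. We show that $A$ and $B$ gain less.

Let $m'=\sum(t+\omega-X_i)_+\ge m$. For $\nu_i\le3C_1\ell$ and $-C_1\ell\le x\le t+\omega$, the Gaussian approximation gives $f_i(x)\le Ce^{t^2/2}n_i(t)/\omega$. Since $e^{t^2/2}\le K^{1/441}$,
$$Em'\le K^{0.003}n(t)+O(K^{-20}).$$

For $B$, the identity $\sum P_i=\sum X_i$ gives $K\hat t=\sum(\hat t-X_i)_+$. Overwhelmingly this is at most $m'$. By (11), $L(P)-L(B)\le C\ell m'/K$.

For $A$, we have $\langle P,e\rangle\le\langle P,Z\rangle\le\langle\nu,Z\rangle+\|Z\|^2$. Lemma 1, with $1-a=m/(M+m)$, gives on $\Omega_0$
$$L(P)-L(A)\le2m\langle\theta,Z\rangle+C\ell^2Km/M .$$
Put $\mu_j=q+(p-q)\theta_j\le C/K$. The multinomial law gives $E[Z_j\mid Y_i]=-\mu_jZ_i/(1-\mu_i)$ for $j\ne i$. Since $X_i<0$ implies $Z_i<0$,
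$$E[m\langle\theta,Z\rangle]\le\frac CK\sum_iE\big[X_i^-|Z_i|\big]\le\frac{C\ell}KEm+O(K^{-20}).$$

So each of $A$ and $B$ gains at most $K^{-0.005}n(t)+O(K^{-20})$ over $P$ in expectation. This is less than the gain of $P^\circ$.

*Case 5: $\nu_{\min}:=\min_i\nu_i>K$.* Then $M>K^2$. By (2), all $X_i$ exceed 1 except with probability $2Ke^{-c\nu_{\min}^2}$. When they do, $A=B=P=X$ and $U=X+\omega^4\varphi(X)$, where $\varphi(x)=1/(\ell+x_+)$. By (12) and (2),
$$\sum_iE\big[-2\omega^4Z_i\varphi(X_i)-\omega^8\varphi(X_i)^2\big]\ge c\omega^4\sum_i\nu_i^{-2}.$$
By Cauchy–Schwarz, the exceptional event contributes $O(K^2e^{-c\nu_{\min}^2})=o(\omega^4\nu_{\min}^{-2})$. The gain is therefore positive. $\square$

## D Proof of the lower bound

**Proof of Theorem 2(b).** At $\theta^0$, (5) gives $\|A/M-\theta^0\|^2\le\|A/M\|^2\le100\|X\|^2/K^2$ overwhelmingly. So `InvN` has MSE $O(1/K)$ there.

Fix $\gamma>0$. Put $z=\ell\sqrt{1+\alpha+\gamma}$ and $\beta=z/M$, so that $\beta\to0$. Let $\theta^j$ be the mixture of $\theta^0$, with weight $1-\beta$, and the point mass at $j$, with weight $\beta$.

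*The risk of $P$ and $B$ at $\theta^j$.* Since $M=O(\ell^3)$, (4) and Lemma 2(a) give $t=(1+o(1))\ell$ and $2g\le(\alpha+o(1))\ell^2$. By (6),
$$L(P)\le\sum_i(Z_i-\hat t)_+^2+(\hat t-Z_j)^2+M^2/K .$$
Lemmas 2(c) and 3(c) yield
$$EL(P)\le(1+\alpha+o(1))\ell^2. \tag{15}$$

For RR, write $B-P=b(Q-P)-(1-b)P$ with $Q=(X-\hat u)_+$. On $\Omega$, all $P_i$ are $O(\ell)$. So $\|(1-b)P\|^2\le C\ell^3/M$, and $P$ has at least $cM/\ell$ positive entries.

The vector $Q-P$ is nonnegative and sums to $M(1/b-1)\le C\ell$. It attains its maximum at every positive entry of $P$. Hence $\|Q-P\|^2\le C\ell^3/M$. Thus $\|B-P\|=o(\ell)$ on $\Omega$, and (15) also holds for $B$.

*The estimator must detect the spike.* Let $\hat\theta$ satisfy the hypothesis of the theorem. Under $\theta^j$ we have $\nu_j\ge z$. By (15),
$$E(M\hat\theta_j-\nu_j)^2\le(1-c_0)^3z^2$$
for some constant $c_0>0$ depending on $\gamma$. By Markov's inequality, the event $\mathcal E_j=\{\hat\theta_j\ge c_0\beta\}$ has probability at least $c_0$ under $\theta^j$.

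*Change of measure.* View a report as a set $S$, which is a singleton for RR. Put $\lambda=e^\epsilon-1$ and $\sigma=|S|/K$. For both mechanisms, the probability of $S$ is $1+\lambda\sum_{i\in S}\theta_i$ times a factor that does not depend on $\theta$. So the likelihood ratio of $\theta^j$ to $\theta^0$ for one report is $1+\beta y$, where
$$y=\frac{\lambda(\mathbf 1\{j\in S\}-\sigma)}{1+\lambda\sigma},\qquad |y|\le\lambda .$$
By symmetry under $\theta^0$, we have $Ey=0$ and
$$Ey^2=E\,\frac{\lambda^2\sigma(1-\sigma)}{(1+\lambda\sigma)^2}=(1+o(1))\frac{M^2}N .$$
For RR, the last step uses $\sigma=1/K$. For unary encoding, it uses $\sigma\to q$ in probability and $p-q=\lambda q(1-q)/(1+\lambda q)$.

Since $\beta\to0$, the log-likelihood ratio of all $N$ reports has mean $(\frac12+o(1))z^2$ and variance $O(z^2)$ under $\theta^j$. It is therefore at most $(\frac12+o(1))z^2$ with probability $1-o(1)$. Hence
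$$\Pr\nolimits_{\theta^0}(\mathcal E_j)\ge\tfrac12c_0\,e^{-(1/2+o(1))z^2}=K^{-1-\alpha-\gamma-o(1)} .$$

On $\mathcal E_j$, we have $\hat\theta_j-1/K\ge c\ell^{-2}$. Summing over the $K$ values of $j$ gives $\mathrm{MSE}_{\theta^0}(\hat\theta)\ge K^{-\alpha-\gamma-o(1)}$. Since $\gamma$ is arbitrary, the claim follows. $\square$

## E Wrap up

**Proof of Theorem 1.** (a) We have $\alpha\ge\sqrt{1+\eta}\ge1+\eta/3$. With $\zeta=\eta/20$, this gives $(1-4\zeta)\alpha\ge1+\eta/15$. Hence $K^{-(1-4\zeta)\alpha}<1/(10K)$ for large $K$.

Theorem 2(a) then covers $M\le K^{0.999}$, and Theorem 3 covers all larger $M$. The comparison with `Inv` follows from $L(P)\le L(X)$.

(b) If no suitable $C$ and $K_0$ existed, there would be a sequence of counterexamples with $K\to\infty$, $N/(K\ln K)\to\infty$ and $\alpha\le\sqrt{1-\eta}$. Along this sequence $M/\ell\to\infty$.

By Theorem 2(b), these estimators would have MSE at least $K^{-\sqrt{1-\eta}-o(1)}$ at $\theta^0$. This exceeds the $O(1/K)$ error of `InvN`, a contradiction. $\square$
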